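# The Exact Rate of Decentralized SGD with Changing Topology: Window Length and Consensus Rate Are Not Interchangeable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard theory of decentralized SGD on changing networks assumes that every window of $\tau$ mixing steps removes, in expectation, a fraction $p$ of the disagreement. It covers stepsizes $\eta\lesssim p/(\tau L)$, and its convex rates depend on the network only through $\tau/p$. We ask whether this ratio is the true parameter, and show that it is not. For smooth strongly convex problems and every $\eta\le 1/(8L)$, we determine the worst-case error floor up to absolute constants. It is governed by the effective mixing time $\min\{\tau(1+\eta L\tau)/p,\ 1/(\eta\mu)\}$. The extra factor $\eta L\tau$ arises because gradient steps can almost freeze a schedule that mixes quickly on its own. If a window contains at most $b$ communication steps, the factor becomes $\min\{b,1+\eta L\tau\}$, up to a logarithm. We deduce the complexity of the method with a tuned constant stepsize, up to logarithms. The known term $L\tau/(\mu p)$ is replaced by $L/\mu$ and two new terms, of order $\epsilon^{-1/4}$ and $\epsilon^{-1/3}$, which are not functions of $\tau/p$.

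## 1 Introduction

Decentralized training saves communication in several ways: by gossiping over a sparse graph, by sampling the links, by taking local steps, or by cycling through a list of topologies. Koloskova et al. (2020) analyze all of these under one assumption, the *expected consensus rate* $p$ over windows of length $\tau$. For $L$-smooth, $\mu$-strongly convex local functions with noise $\sigma^2$ and heterogeneity $\zeta^2$ at the optimum, they show that

$$
\tilde O\left(\frac{\sigma^2}{\mu n\epsilon}+\frac{\sqrt L\,(\zeta\tau+\sigma\sqrt{p\tau})}{\mu p\sqrt\epsilon}+\frac{L\tau}{\mu p}\right)\tag{1}
$$

iterations suffice for accuracy $\epsilon$. They observe that only the ratio $p/\tau$ enters (1), and argue that the rate is optimal up to acceleration. Their lower bound treats a fixed matrix, with $\tau=1$, $L=\mu$ and $\sigma=0$.

This leaves a basic question about the assumption: *are a longer window and a smaller consensus rate really the same thing?* The proof of (1) cannot tell them apart. It requires $\eta\lesssim p/(\tau L)$, and in that range the curvature of the objective has little effect during one mixing time. For slow networks, this excludes most of the stepsizes that are admissible on a single machine.

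We analyze stepsizes up to order $1/L$. The consensus rate $p$ turns out to impose no restriction on the stepsize. The window length does matter: at $\eta\approx1/(L\tau)$ the gradient steps begin to interfere with the mixing.

### 1.1 Contributions

- We prove convergence bounds for convex and strongly convex problems for every $\eta\le1/(8L)$, under the assumptions used for (1) (Theorem 1).
- We prove a lower bound that matches the strongly convex error floor, for both heterogeneity and noise (Theorem 2). It uses deterministic schedules and dimension at most three.
- We obtain the complexity under the best constant stepsize, up to logarithms (Corollary 3). It is never worse than (1), up to logarithms, and can be polynomially better.
- We show that two classes of networks with the same $\tau/p$ can have complexities that differ by a factor $\sqrt\tau$. Local updates, fixed graphs and i.i.d. sampled graphs all lie on the favorable side.

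## 2 Related Work

For a fixed mixing matrix, stepsizes that do not scale with the spectral gap are classical (Chen & Sayed, 2013; Yuan et al., 2016). Vogels et al. (2022) relate the usable stepsize to finer properties of the graph. Recent refinements include the Markov chain analysis of Versini et al. (2026) and the study of topology dependence by Takezawa et al. (2026). For local methods with exact averaging, Malinovsky et al. (2020) treat large stepsizes through fixed points.

Lower bounds for local SGD were given by Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2024; 2026). We borrow from Glasgow et al. the use of a jump in curvature to turn noise into bias. Window assumptions continue to be used, for instance for gradient tracking (Alghunaim, 2026), and the restriction $\eta\lesssim p/(\tau L)$ persists in recent work on local steps (Zhou & Pu, 2026). We know of no earlier sharp analysis of general $(p,\tau)$ schedules beyond this restriction, and of no separation between $p$ and $\tau$ for decentralized SGD.

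Several ideas in our proofs come from other areas. The consensus lemma adapts the output-injection argument for observability from adaptive control (Anderson, 1977). In that area it is also known that a large gain can slow a persistently excited linear flow (Chitour et al., 2021). The fact that slowly rotating projections lose little norm is the Zeno effect (Misra & Sudarshan, 1977), and it underlies slow examples for the Kaczmarz method (Oswald & Zhou, 2017). Our hard schedule moves values at constant velocity, as in the lifted chain of Diaconis et al. (2000). Comparing SGD with its own earlier iterates is an idea used by Shamir & Zhang (2013).

## 3 Setup

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, where $f_i(x)=\mathbb E_{\xi_i}F_i(x,\xi_i)$ and $\nabla f_i(x)=\mathbb E_{\xi_i}\nabla F_i(x,\xi_i)$. We fix a minimizer $x^\star$, with value $f^\star$.

### 3.1 Assumptions on the objective function

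**Assumption 1.** Every $F_i(\cdot,\xi)$ is convex and $L$-smooth. Every $f_i$ is $\mu$-strongly convex, with $\mu\ge0$.

### 3.2 Assumptions on the noise

**Assumption 2.** At the optimum,

$$
\frac1n\sum_i\|\nabla f_i(x^\star)\|^2\le\zeta^2,\qquad \frac1n\sum_i\mathbb E\|\nabla F_i(x^\star,\xi_i)-\nabla f_i(x^\star)\|^2\le\sigma^2 .
$$

### 3.3 Notation

The iterates of the nodes are the columns of $X_t\in\mathbb R^{d\times n}$, and $\bar x_t$ is their mean. For such matrices we use $\langle X,Y\rangle=\frac1n\operatorname{tr}X^\top Y$ and the induced norm. We put $J=\frac1n\mathbf 1\mathbf 1^\top$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $c,C$ denote positive absolute constants.

## 4 Decentralized (Gossip) SGD

### 4.1 Algorithm

All nodes start at a point $x_0$ with $\|x_0-x^\star\|\le R$, and iterate

$$
X_{t+1}=(X_t-\eta G_t)W_t,\qquad G_t=\big[\nabla F_i(x_{i,t},\xi_{i,t})\big]_{i=1}^n .\tag{2}
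$$

Each $W_t\in[0,1]^{n\times n}$ is symmetric and doubly stochastic. It may be random, with a distribution that depends on $t$. All matrices and all samples are independent.

### 4.2 Assumption on mixing matrices

A *window* is a set of steps $\{k\tau,\dots,(k+1)\tau-1\}$.

**Assumption 3** (expected consensus rate; Koloskova et al., 2020, Assumption 4). There are $p\in(0,1]$ and an integer $\tau\ge1$ such that, for all $X$ and $k$,

$$
\mathbb E\|XW_{k\tau}\cdots W_{(k+1)\tau-1}-XJ\|^2\le(1-p)\|X-XJ\|^2 .
$$

We also record an integer $b\in\{1,\dots,\tau\}$ such that $W_t=I$ outside a deterministic set of at most $b$ *communication steps* in each window. The choice $b=\tau$ imposes no restriction.

## 5 Examples Covered in the Framework

- **Fixed sampling distribution** ($\tau=b=1$): a fixed graph, randomized pairwise gossip, sampled matchings, and loopless local SGD.
- **Local updates** ($b=1$): local SGD, where $p=1$, and its decentralized and randomized versions.
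- **Changing topology** ($b\le\tau$): sweeps through a list of matrices, and general time-varying graphs.

## 6 Convergence Result

Define the *effective mixing time* and the associated *error floor* by

$$
\chi=\min\Big\{\frac\tau p\,\min\{b,\,1+\eta L\tau\},\ \frac1{\eta\mu}\Big\},\qquad
\mathcal E(\chi)=\frac{\eta\sigma^2}{n}+L\eta^2\big(\chi\sigma^2+\chi^2\zeta^2\big),
$$

with $1/0=\infty$. Let $\chi^+$ be defined like $\chi$, with $b\log_2(2\tau)$ in place of $b$. We measure the error by

$$
\mathrm{Err}_T=\frac1T\sum_{t=T}^{2T-1}\big(\mathbb Ef(\bar x_t)-f^\star\big).
$$

### 6.1 Complexity Estimates (Upper Bounds)

**Theorem 1.** Let Assumptions 1–3 hold, and let $0<\eta\le1/(8L)$.

**Convex:** If $\mu=0$ and $T\ge\tau$, then

$$
\frac1T\sum_{t=0}^{T-1}\big(\mathbb Ef(\bar x_t)-f^\star\big)\lesssim\frac{R^2}{\eta T}+\frac{L\chi^+R^2}{T}+\mathcal E(\chi^+).
$$

**Strongly convex:** If $\mu>0$ and $T\ge1/(\eta\mu)$, then

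$$
\mathrm{Err}_T\lesssim LR^2e^{-\eta\mu T/4}+\mathcal E(\chi^+).
$$

### 6.2 Lower Bound

**Theorem 2.** Let $L\ge16\mu>0$, $p\le\frac12$, $1\le b\le\tau$, $n\ge b/p$ and $0<\eta\le2/L$. For all $\sigma,\zeta\ge0$ there is an instance satisfying Assumptions 1–3, with $d\le3$, deterministic mixing matrices and $x_0=x^\star$, such that

$$
\mathbb Ef(\bar x_t)-f^\star\gtrsim\mathcal E(\chi)\qquad\text{for every }t\ge2/(\eta\mu).
$$

For $b=\tau$ and $\eta\le1/(8L)$ we have $\chi\le\chi^+\le2\chi$. Thus, under Assumption 3 alone, the floors in the two theorems agree up to absolute constants. For smaller $b$ they agree up to logarithms. Some restriction on $p$ is necessary, since $p=\tau=1$ is mini-batch SGD.

Let $T_\epsilon$ be the least $T$ for which some constant stepsize $\eta>0$ gives $\mathrm{Err}_T\le\epsilon$ on all instances with the given parameters. Put

$$
U=\frac{\sqrt L\,\zeta\tau}{p\sqrt\epsilon},\qquad V=\sigma\sqrt{\frac{L\tau}{p\epsilon}},
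$$

so that the middle term of (1) is $(U+V)/\mu$.

**Corollary 3.** Let $L,\mu,p,b,\tau,n$ be as in Theorem 2. Let $\epsilon\le c\mu R^2$, and suppose that $\zeta=0$ or $\epsilon\le cL\zeta^2/\mu^2$. Then

$$
T_\epsilon=\tilde\Theta\Big(\frac1\mu\Big[L+\frac{\sigma^2}{n\epsilon}+S_\zeta+S_\sigma\Big]\Big),
$$

where

$$
S_\zeta=\min\big\{bU,\ U+(L\tau U)^{1/2}\big\},\qquad
S_\sigma=\min\Big\{\sqrt b\,V,\ V+(L\tau V^2)^{1/3},\ \frac{L\sigma^2}{\mu\epsilon}\Big\}.
$$

Here $\tilde\Theta$ hides logarithms of $\tau$ and $LR^2/\epsilon$. The upper bound holds for all parameter values with $\mu>0$.

**Table 1.** Upper bounds on $\mu$ times the number of iterations, omitting logarithms and the common term $\sigma^2/(n\epsilon)$.

| Reference | Schedules | Bound |
|---|---|---|
| Koloskova et al. (2020) | all | $U+V+L\tau/p$ |
| this work | all | $U+V+L+(L\tau U)^{1/2}+(L\tau V^2)^{1/3}$ |
| this work | $b=1$ | $U+V+L$ |

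### 6.3 Discussion

**Stepsize regimes.** Leave aside the cap $1/(\eta\mu)$, which is attained without any communication. For $\eta\lesssim1/(L\tau)$, the effective mixing time is of order $\tau/p$. This range is wider by a factor $1/p$ than the one covered by the proof of (1). Beyond it, the effective mixing time grows linearly in $\eta$ until it reaches $b\tau/p$.

**The mechanism.** Pass a vector through $K$ nodes, each of which projects it onto a line turned by $\pi/(2K)$ from the previous one. The vector turns through a right angle and keeps a fraction $1-O(1/K)$ of its length. Such a chain can connect two groups of nodes whose objectives are flat in orthogonal directions. Without gradient steps, it carries values from one group to the other and creates consensus. With gradient steps, each value is rotated on the way, and on arrival it almost agrees with the receiving group.

**Optimization terms.** The two new terms in Table 1 are $O(L\tau+U+V)$. Hence the last term of (1) can always be replaced by $L\tau/\mu$. In general it cannot be replaced by $L/\mu$.

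**High accuracy.** If $\epsilon\to0$ with the other parameters fixed, $U$ and $V$ dominate the new terms. Corollary 3 then confirms the middle term of (1), including its dependence on $L$, $\mu$, $\tau$ and $\sigma$. The improvement over (1) concerns moderate accuracy and nearly interpolating problems.

## 7 Special Cases: Highlights

### 7.1 Local SGD and its loopless variant

For $b=1$ the complexity is

$$
\tilde O\left(\frac L\mu+\frac{\sigma^2}{\mu n\epsilon}+\frac{\sqrt L(\zeta\tau+\sigma\sqrt{p\tau})}{\mu p\sqrt\epsilon}\right).
$$

The network has disappeared from the optimization term. This covers the first two groups of examples in Section 5, and for them the guarantee does depend only on $\tau/p$.

### 7.2 Equal ratios, different complexities

Take $\sigma=0$, $\epsilon=\tau^2\zeta^2/L$ and $\kappa=L/\mu\ge C\tau$, with $R$ and $n$ large. The following three classes have the same ratio of window length to consensus rate, and (1) gives $\tilde O(\kappa\tau)$ for each.

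| Window | Consensus rate | Communication steps per window | $T_\epsilon$ |
|---|---|---|---|
| $1$ | $1/(2\tau)$ | $1$ | $\tilde\Theta(\kappa)$ |
| $\tau$ | $1/2$ | $1$ | $\tilde\Theta(\kappa)$ |
| $\tau$ | $1/2$ | unrestricted | $\tilde\Theta(\kappa\sqrt\tau)$ |

No function of this ratio can therefore describe the complexity. At the untuned stepsize $\eta=1/(8L)$ and with $\kappa\ge\tau^2$, the error floors of the last two classes differ by a factor $\tilde\Theta(\tau^2)$.

## 8 Extensions

Our results determine the worst-case behavior of constant-stepsize decentralized SGD on strongly convex problems under an expected consensus rate. We do not prove a matching lower bound for $\mu=0$, and we do not know whether the logarithm in $\chi^+$ is needed. The hard schedule lets neighbors exchange their values, which the model permits, and its constants are far from optimized. It would be useful to know the exact rate when every $W_t$ must also have a large diagonal.

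---

# Appendix

Section A outlines the proof of Theorem 1, and Sections B–D give the details. Section E proves Theorem 2, and Section F proves Corollary 3.

## A Proof of Theorem 1

### A.1 Matrix notation

Translate so that $x^\star=0$. Let $\partial f(X)=[\nabla f_i(x_i)]_i$, and define $\partial F(X,\xi)$ in the same way. Put

$$
Z=\partial f(0),\qquad g_t=\partial f(X_t)-Z,\qquad N_t=G_t-\partial f(X_t),\qquad v^2=\sigma^2+\zeta^2 .
$$

Then $ZJ=0$ and $\|Z\|\le\zeta$. We write $|Y|=(\mathbb E\|Y\|^2)^{1/2}$ and track

$$
r_t=|X_t|^2,\qquad \Xi_t=|X_t-X_tJ|^2,\qquad e_t=\mathbb E\langle g_t,X_t\rangle,\qquad m_t=|X_t-\eta G_t|^2-r_{t+1}.
$$

Both $e_t$ and $m_t$ are nonnegative. The *dissipation* of window $k$ is $D_k=\sum_t(\eta e_t+m_t)$, summed over that window.

### A.2 Proof sketch

The usual argument looks for a contraction of $\Xi_t$ and treats the gradients as a perturbation, which forces a small stepsize. We use $r_t$ instead, because both convexity and mixing reduce it. Heterogeneity increases $r_t$ at a rate proportional to $\sqrt{\Xi_t}$. The main step, Lemma 7, shows that a large consensus distance forces a large dissipation in the same window. This closes the recursion.

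## B Technical Preliminaries

Strong convexity gives $e_t\ge\mu r_t$. Cocoercivity of each $\nabla F_i(\cdot,\xi)$ gives $|G_t-\partial F(0,\xi_t)|^2\le Le_t$. Consequently,

$$
|g_t|^2\le Le_t,\qquad |N_t|^2\le2Le_t+2\sigma^2,\qquad |G_t|^2\le2Le_t+2v^2 .\tag{3}
$$

The function $B(X)=\frac1n\sum_i\big(f_i(x_i)-f_i(0)-\langle\nabla f_i(0),x_i\rangle\big)$ is convex and nonnegative, vanishes at $0$, and has gradient $g_t$ at $X_t$. Hence, for any times $s$ and $u$,

$$
\langle g_u,X_s-X_u\rangle\le B(X_s)-B(X_u)\le B(X_s)\le\langle g_s,X_s\rangle .\tag{4}
$$

## C Descent Lemmas and Consensus Recursions

Throughout this section, $\eta\le1/(8L)$. The first lemma is a version of Lemma 8 of Koloskova et al. (2020).

**Lemma 4** (descent of the average). Let $q_t=\mathbb E\|\bar x_t\|^2$ and $\psi_t=\mathbb Ef(\bar x_t)-f^\star$. Then

$$
q_{t+1}\le(1-\eta\mu)q_t-\eta\psi_t+2\eta L\,\Xi_t+2\eta^2\sigma^2/n .
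$$

*Proof.* Mixing preserves the mean, so $\bar x_{t+1}=\bar x_t-\eta\bar G_t$, where $\bar G_t$ is the mean column of $G_t$. Smoothness and strong convexity give

$$
\langle\nabla f_i(x_i),\bar x\rangle\ge f_i(\bar x)-f_i(0)-\tfrac L2\|x_i-\bar x\|^2+\tfrac\mu2\|x_i\|^2 .
$$

Therefore $\mathbb E\langle\bar G_t,\bar x_t\rangle\ge\psi_t-\frac L2\Xi_t+\frac\mu2q_t$. Smoothness and convexity also give $|\partial F(X_tJ,\xi_t)-\partial F(0,\xi_t)|^2\le2L\psi_t$, so

$$
\mathbb E\|\bar G_t\|^2\le2|G_t-\partial F(0,\xi_t)|^2+2\sigma^2/n\le4L^2\Xi_t+8L\psi_t+2\sigma^2/n .
$$

Expand $\|\bar x_t-\eta\bar G_t\|^2$ and use $8\eta L\le1$. ∎

**Lemma 5** (energy balance). We have

$$
r_{t+1}\le r_t-\eta e_t-m_t+2\eta\zeta\sqrt{\Xi_t}+2\eta^2v^2 .
$$

*Proof.* By definition, $r_{t+1}+m_t=r_t-2\eta e_t-2\eta\,\mathbb E\langle Z,X_t\rangle+\eta^2|G_t|^2$. Use $\langle Z,X_t\rangle=\langle Z,X_t-X_tJ\rangle$ and (3). ∎

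**Lemma 6** (displacement without communication). Let $\mathcal I$ be an interval of $k$ steps, of which only the last may be a communication step. Then

$$
\Big|\eta\sum_{u\in\mathcal I}G_u\Big|\le\Big[\log_2(k+1)\Big(7\eta\sum_{u\in\mathcal I}e_u+2\eta^2kv^2\Big)\Big]^{1/2}+2\eta k\zeta .
$$

*Proof.* Relabel so that $\mathcal I=\{0,\dots,k-1\}$. Put $Y_u=X_0-\eta\sum_{j<u}G_j$, so that $Y_u=X_u$ for $u<k$. Fix $s<t\le k$, and let $a_u=|Y_u-Y_s|$. By (3) and (4), for $s\le u<t$,

$$
a_{u+1}^2\le a_u^2+2\eta e_s+2\eta\zeta a_u+\eta e_u+2\eta^2v^2 .
$$

Thus $a=\max_{s\le u\le t}a_u$ satisfies $a^2\le Q(s,t)+2\eta(t-s)\zeta a$, where

$$
Q(s,t)=2\eta(t-s)e_s+\eta\sum_{u=s}^{t-1}e_u+2\eta^2(t-s)v^2 .
$$

It follows that $|Y_t-Y_s|\le\sqrt{Q(s,t)}+2\eta(t-s)\zeta$.

Let $M=\lfloor\log_2(k+1)\rfloor$. For $0\le j<M$, let $s_j$ minimize $e_u$ over the set $\{2^j-1,\dots,2^{j+1}-2\}\subseteq\mathcal I$, and put $s_M=k$. Then $s_0=0$ and $s_{j+1}-s_j\le3\cdot2^j$. Moreover, $2^je_{s_j}$ is at most the sum of $e_u$ over the $j$-th set. Hence

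$$
\sum_{j<M}Q(s_j,s_{j+1})\le7\eta\sum_{u\in\mathcal I}e_u+2\eta^2kv^2 .
$$

The triangle inequality and Cauchy–Schwarz finish the proof. ∎

For the rest of the upper bound, set

$$
\Lambda^+=\min\{b\log_2(2\tau),\,1+\eta L\tau\},\qquad\chi_0=\tau\Lambda^+/p,\qquad\nu=\sigma^2+\chi_0\zeta^2 .
$$

Then $\chi_0\ge\tau$ and $\chi^+=\min\{\chi_0,1/(\eta\mu)\}$.

**Lemma 7** (dissipation controls consensus). There is an absolute constant $C_1$ such that, for every $t$ in window $k$,

$$
\tau\,\Xi_t\le C_1\chi_0\,(D_k+\tau\eta^2\nu).
$$

*Proof.* Relabel so that the window starts at $0$, and write $D=D_k$. Put $\Phi_{s,u}=W_s\cdots W_{u-1}$, with $\Phi_{s,s}=I$, and $\Gamma_u=(I-W_u^2)^{1/2}$. For $0\le s<t\le\tau$, let $\mathcal S_{s,t}$ map a matrix $Y$ to the list of $t+1$ matrices

$$
\mathcal S_{s,t}Y=\big(\underbrace{0,\dots,0}_{s},\ Y\Phi_{s,s}\Gamma_s,\ \dots,\ Y\Phi_{s,t-1}\Gamma_{t-1},\ Y\Phi_{s,t}\big).
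$$

The squared norm of a list is the sum of the squared norms of its entries. Since $\|Y\|^2=\|Y\Gamma_u\|^2+\|YW_u\|^2$, each $\mathcal S_{s,t}$ is an isometry. Unrolling (2) gives

$$
\mathcal S_{0,t}X_0-\eta\sum_{s<t}\mathcal S_{s,t}G_s=\big((X_0-\eta G_0)\Gamma_0,\ \dots,\ (X_{t-1}-\eta G_{t-1})\Gamma_{t-1},\ X_t\big).\tag{5}
$$

Let $\Delta=\max_{t\le\tau}\big|\eta\sum_{s<t}\mathcal S_{s,t}G_s\big|$.

Take $t=\tau$ and consider the first $\tau$ entries in (5). On the right, their expected squared norm is $\sum_um_u\le D$. For $\mathcal S_{0,\tau}X_0$ it is $|X_0|^2-|X_0\Phi_{0,\tau}|^2$. This is at least $p\,\Xi_0$ by Assumption 3, because $X_0$ is independent of the matrices in the window. Hence $\sqrt{p\,\Xi_0}\le\sqrt D+\Delta$.

For general $t$, the last entry in (5), multiplied by $I-J$, gives $\sqrt{\Xi_t}\le\sqrt{\Xi_0}+\Delta$. Together,

$$
\sqrt{p\,\Xi_t}\le\sqrt D+2\Delta .\tag{6}
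$$

We now bound $\Delta$ in two ways.

*First bound.* Write $G_s=g_s+Z+N_s$. Conditionally on all mixing matrices, the $N_s$ are martingale differences, so the terms $\mathcal S_{s,t}N_s$ are orthogonal in mean square. By (3) and Cauchy–Schwarz,

$$
\Delta\le\eta\sum_s|g_s|+\eta\tau\zeta+\eta\Big(\sum_s|N_s|^2\Big)^{1/2}\le\sqrt{\eta L\tau D}+\eta\tau\zeta+\sqrt{D+2\eta^2\tau\sigma^2}.
$$

*Second bound.* Cut $\{0,\dots,t-1\}$ after each communication step. This gives at most $b+1$ intervals. If $W_s=I$ and $s+1<t$, then $\mathcal S_{s,t}=\mathcal S_{s+1,t}$, so the isometry is constant on each interval. Lemma 6 and Cauchy–Schwarz give

$$
\Delta\le\sqrt{(b+1)\log_2(\tau+1)\,(7D+2\eta^2\tau v^2)}+2\eta\tau\zeta .
$$

The better of the two bounds yields $\Delta^2\lesssim\Lambda^+(D+\eta^2\tau v^2)+\eta^2\tau^2\zeta^2$. Insert this in (6), and use $\Lambda^+\ge1$ and $\tau\le\chi_0$. ∎

## D Solving the Main Recursion

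Let $\hat\Xi_k$ be the maximum of $\Xi_t$ over window $k$. By Young's inequality and Lemma 7, the last two terms in Lemma 5 sum over this window to at most

$$
\frac{\tau\hat\Xi_k}{2C_1\chi_0}+2C_1\chi_0\tau\eta^2\zeta^2+2\tau\eta^2v^2\le\tfrac12D_k+C_2\tau\eta^2\nu ,\tag{7}
$$

where $C_2=2C_1+3$. Summing Lemma 5 therefore gives the main recursion

$$
r_{(k+1)\tau}\le r_{k\tau}-\tfrac12D_k+C_2\tau\eta^2\nu .\tag{8}
$$

An interval of $H\ge\tau$ steps meets at most $3H/\tau$ windows. If the first of these is window $k$, then (8) and Lemma 7 give

$$
\frac1H\sum_{t\text{ in the interval}}\Xi_t\lesssim\frac{\chi_0}{H}\,r_{k\tau}+\eta^2\chi_0\nu .\tag{9}
$$

### D.1 Convex case

Sum Lemma 4 over $0\le t<T$ and divide by $\eta T$. Then apply (9) with $k=0$ and $H=T$. Since $\chi^+=\chi_0$, this proves the first claim of Theorem 1.

### D.2 Strongly convex case

Put $\omega=\eta^2\big(\chi^+\sigma^2+(\chi^+)^2\zeta^2\big)$. We claim that, for all integers $s\ge0$ and $H\ge1/(\eta\mu)$,

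$$
\frac1H\sum_{t=s}^{s+H-1}\Xi_t\lesssim R^2e^{-\eta\mu s/4}+\omega .\tag{10}
$$

*Case $\chi_0\ge1/(\eta\mu)$.* Lemma 5, with $\Xi_t\le r_t$ and $e_t\ge\mu r_t$, gives

$$
r_{t+1}\le(1-\eta\mu/2)\,r_t+2\eta\zeta^2/\mu+2\eta^2v^2 .
$$

Hence $\Xi_t\le r_t\lesssim R^2e^{-\eta\mu t/2}+\zeta^2/\mu^2+\eta\sigma^2/\mu$, which implies (10).

*Case $\chi_0<1/(\eta\mu)$.* Now $\eta\mu\tau\le1$. For each $t$ in window $k$, Lemma 5 and (7) give $r_{(k+1)\tau}\le r_t+\frac12D_k+C_2\tau\eta^2\nu$. Multiply by $\eta\mu$, sum over the window, and use $\eta\mu\sum_tr_t\le D_k$. This gives

$$
\eta\mu\tau\,r_{(k+1)\tau}\le\tfrac32D_k+C_2\tau\eta^2\nu .
$$

Adding one third of this inequality to (8) yields

$$
(1+\eta\mu\tau/3)\,r_{(k+1)\tau}\le r_{k\tau}+\tfrac43C_2\tau\eta^2\nu .
$$

Therefore $r_{k\tau}\le R^2e^{-\eta\mu k\tau/4}+4C_2\eta\nu/\mu$. In (9) we have $k\tau\ge s-\tau$, $\chi_0\le H$ and $1/(\mu H)\le\eta$, so (10) follows.

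To finish, unroll Lemma 4:

$$
q_T\le R^2e^{-\eta\mu T}+\frac{2\eta\sigma^2}{\mu n}+2\eta L\sum_{t<T}e^{-\eta\mu(T-1-t)}\,\Xi_t .
$$

Split the sum into intervals of length $H=\lceil1/(\eta\mu)\rceil$. By (10), it is at most a constant times

$$
H\sum_{j:\ 0\le jH<T}e^{-\eta\mu(T-jH)}\big(R^2e^{-\eta\mu jH/4}+\omega\big)\lesssim H\big(R^2e^{-\eta\mu T/4}+\omega\big).
$$

Thus $\mu q_T\lesssim LR^2e^{-\eta\mu T/4}+\mathcal E(\chi^+)$. Summing Lemma 4 from $T$ to $2T-1$ gives

$$
\mathrm{Err}_T\le\frac{q_T}{\eta T}+\frac{2L}T\sum_{t=T}^{2T-1}\Xi_t+\frac{2\eta\sigma^2}n .
$$

Since $1/(\eta T)\le\mu$, one more use of (10) proves the second claim. ∎

## E Lower Bound

It suffices to give one instance for each of the three terms of $\mathcal E(\chi)$, and then select the instance for the largest term. Put

$$
L_0=L/16,\qquad h=\eta L_0,\qquad\rho=1-\eta\mu ,
$$

so that $\eta\mu\le h\le\frac18$. In all instances $x_0=x^\star=0$. *Adding noise* to a coordinate $w$ at a node means taking $F_i=f_i+\xi w$ with $\xi\sim\mathcal N(0,\sigma^2)$.

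For the first term, take $f_i(x)=\frac\mu2x^2$ on $\mathbb R$, add noise at all nodes, and use any admissible schedule. For $t\ge1/(\eta\mu)$,

$$
\mathbb Ef(\bar x_t)=\frac{\mu\eta^2\sigma^2}{2n}\sum_{j<t}\rho^{2j}\gtrsim\frac{\eta\sigma^2}n .
$$

### E.1 The bound with mixing time $\tau/p$

Let $H=\lfloor\min\{\tau/p,\,1/(\eta\mu)\}\rfloor$. We first obtain the terms $L\eta^2H^2\zeta^2$ and $L\eta^2H\sigma^2$, in dimension one.

Take $W_t=\lambda_tI+(1-\lambda_t)J$, where $\lambda_t=1-p$ at the last step of each window and $\lambda_t=1$ otherwise. This schedule satisfies Assumption 3. For $1\le j\le H\le t$,

$$
\rho^{j-1}\lambda_{t-1}\cdots\lambda_{t-j}\ge(1-\eta\mu)^{1/(\eta\mu)}(1-p)^{1+1/p}\ge\tfrac1{32}.\tag{11}
$$

Split the nodes into a set $\mathcal A$ of size $\lfloor n/2\rfloor=\alpha n$ and its complement $\mathcal B$, so that $\frac13\le\alpha\le\frac12$. Start from $f_i=\frac\mu2x^2$ on $\mathcal A$ and $f_i=\frac{\mu+L_0}2x^2$ on $\mathcal B$. Write $M_t=\mathbb E\bar x_t$.

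*Heterogeneity.* Add $-(1-\alpha)\zeta x$ on $\mathcal A$ and $\alpha\zeta x$ on $\mathcal B$. These terms cancel in $f$. The nodes of $\mathcal A$ share a value $u_t$, and

$$
M_{t+1}=(\rho-h)M_t+h\alpha u_t,\qquad u_{t+1}=\lambda_t\big(\rho u_t+\eta(1-\alpha)\zeta\big)+(1-\lambda_t)M_{t+1}.
$$

Both sequences are nonnegative. By (11), $u_t\ge a:=\eta\zeta H/64$ for $t\ge H$.

*Noise.* Instead, add noise and the term $\frac{L_0}2(x_-)^2$ on $\mathcal A$, where $x_-=\max\{-x,0\}$. Let $y_{i,t}$ be the iterates obtained with the same noise but without this term. They follow a linear recursion with nonnegative coefficients. The extra term adds the nonnegative input $h(x_{i,t})_-$ to this recursion, so $x_{i,t}\ge y_{i,t}$.

Each $y_{i,t}$ is a centered Gaussian, and in particular $M_t\ge0$. For $i\in\mathcal A$ and $t\ge H$, the node's own noise and (11) give $y_{i,t}$ a standard deviation of at least $\eta\sigma\sqrt H/32$. Since $x_-\ge y_--(x-y)$ whenever $x\ge y$, we get

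$$
\mathbb E(x_{i,t})_-\ge a-\mathbb Ex_{i,t},\qquad a:=\eta\sigma\sqrt H/100 .
$$

Moreover,

$$
M_{t+1}=\rho M_t-\frac hn\sum_{i\in\mathcal B}\mathbb Ex_{i,t}+\frac hn\sum_{i\in\mathcal A}\mathbb E(x_{i,t})_- .
$$

In both instances, therefore, $M_{t+1}\ge(\rho-h)M_t+h\alpha a$ for $t\ge H$. For $t\ge2/(\eta\mu)$ this gives

$$
M_t\ge\frac{h\alpha a}{\eta\mu+h}\,(1-e^{-1})\ge\frac a{10}.
$$

Since $f(x)-f^\star\ge L_0x^2/4$, Jensen's inequality gives the two claimed terms.

If $\chi\le10^9\tau/p$, then $H\gtrsim\chi$ and Theorem 2 is proved. From now on, assume that $\Lambda:=p\chi/\tau>10^9$.

### E.2 The network

The definition of $\chi$ gives $\Lambda\le b$, $h\tau\ge\Lambda/17$ and $\eta\mu\tau\le p/\Lambda$. Let $K$ be the largest even integer not exceeding $\Lambda/10^6$, and let $P=\lfloor\tau/800\rfloor\ge\tau/1000$. Then $K\ge1000$, and

$$
hP\ge10K,\qquad\rho^P\ge1-\frac pK\ge\frac12,\qquad\chi\lesssim\frac{PK}p\le\frac1{\eta\mu}.\tag{12}
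$$

**Nodes.** Form $r=\lfloor pn/(4(5K+1))\rfloor$ disjoint paths, called *lanes*, each with positions $j=-2K,\dots,3K$. Since $pn\ge b\ge\Lambda$, the number of lane nodes lies between $pn/8$ and $pn/4$.

Lane nodes with $j\le0$ belong to *camp* $\mathcal A$, and those with $j\ge K$ belong to camp $\mathcal B$. The other lane nodes form the *corridor*. The nodes outside the lanes are *residents*, and we divide them as evenly as possible between the camps. Their numbers $n_{\mathcal A},n_{\mathcal B}$ lie in $[n/3,n/2]$. In each camp, the fraction of lane nodes is thus at most $3p/4\le3/8$.

**Schedule.** The schedule has period $P$. Put $g=\lceil2/h\rceil$, so that $2Kg<P$ by (12). Within a period:

- For $s=1,\dots,2K$, the mixing step after gradient step number $sg$ swaps the values at positions $j$ and $j+1$ of every lane, for all $j\equiv s\pmod 2$.
- The last mixing step averages within each camp and leaves the corridor unchanged.
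- All other mixing matrices equal $I$.

These matrices are symmetric and doubly stochastic. A window contains at most $1000(2K+1)\le b$ communication steps.

A value starting at an odd position moves one place to the right in each swap round, and a value starting at an even position moves left, until it reaches an end of the lane. This gives two facts about one period.

(i) Every value starting in the corridor ends in a camp. Hence every value ending in the corridor started in a camp.

(ii) In each lane, the $K/2$ values starting at odd positions in $[-K+1,-1]$ travel from $\mathcal A$ to $\mathcal B$.

**Lemma 8.** The schedule satisfies Assumption 3.

*Proof.* Let $Q$ be the camp averaging, and let $\Pi$ be the permutation performed in one period. Consider $y\in\mathbb R^n$ with constant values $a$ on $\mathcal A$ and $a'$ on $\mathcal B$. Put

$$
\Sigma=\sum_{i\text{ in the corridor}}\min\{(y_i-a)^2,(y_i-a')^2\}.
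$$

Then $\sum_i(y_i-\bar y)^2\le\sum_i(y_i-a)^2\le2n(a-a')^2+2\Sigma$.

Apply $\Pi$ and then $Q$. In each camp, at least half of the nodes are residents and still hold their common value before the averaging. By Cauchy–Schwarz, the averaging lowers the sum of squares by at least half the sum of the squared deviations from this value. By (i) and (ii), the total decrease is at least

$$
\frac12\Big(\frac{rK}2(a-a')^2+\Sigma\Big)\ge\frac p{384}\sum_i(y_i-\bar y)^2 ,
$$

where we used $rK\ge pn/48$. Thus $Q\Pi Q$ contracts the squared disagreement of every vector by a factor $1-p/384$.

A window contains at least $800$ averaging steps. As $Q^2=Q$, its product contains the factor $(Q\Pi Q)^{799}$, and the remaining factors do not increase the disagreement. Finally, $(1-p/384)^{799}\le e^{-2p}\le1-p$ for $p\le\frac12$. ∎

### E.3 The functions

Write $x=(u,w)\in\mathbb R^2\times\mathbb R$ and $\varphi=\pi/(2K)$. Assign the angle $\theta=0$ to camp $\mathcal A$, the angle $\pi/2$ to camp $\mathcal B$, and the angle $j\varphi$ to corridor position $j$. At a node with angle $\theta$, use the coordinates

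$$
z=u_1\cos\theta+u_2\sin\theta,\qquad s=-u_1\sin\theta+u_2\cos\theta .
$$

Every node has the base function $\frac\mu2\|x\|^2+\frac{L_0}2s^2$, whose gradient step maps $(z,s)$ to $(\rho z,(\rho-h)s)$. Only the residents receive a further term.

*Heterogeneous instance.* Add $-\frac{n_{\mathcal B}}n\zeta(u_1-u_2)$ at the residents of $\mathcal A$, and $+\frac{n_{\mathcal A}}n\zeta(u_1-u_2)$ at the residents of $\mathcal B$. These terms cancel in $f$, and their gradients have norm at most $\zeta$.

*Noisy instance.* Let $\gamma=\sqrt{p/K}$. At each resident, add noise to $w$, and add the convex function

$$
\frac{L_0}2\big[(w-\gamma z)_+^2+(-w-\gamma z)_+^2\big].
$$

In both instances, every $f_i$ is $\mu$-strongly convex and smooth with constant at most $\mu+5L_0\le L$. The minimizer is $0$, Assumption 2 holds, and the two camps ensure that

$$
f(x)-f^\star\ge\frac{L_0}6\|u\|^2 .\tag{13}
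$$

Call a value *aligned* if $|s|\le z\tan2\varphi$ in the coordinates of the node that holds it. The aligned values at a node form a convex cone, on which $z\ge0$.

**Lemma 9** (transport). A lane value that is aligned at the start of a period stays aligned up to the averaging step. During this time, its $z$-coordinate is multiplied by at least $1-11/K$.

*Proof.* Let $\delta$ be the angle between $u$ and the local $z$-axis. Each swap round is preceded by $g$ gradient steps, which multiply $|\tan\delta|$ by at most $(1-h)^g\le\frac14$. They therefore reduce the bound $|\delta|\le2\varphi$ to $|\delta|\le\frac14\tan2\varphi\le\varphi$.

A swap preserves $\|u\|$ and changes $\delta$ by at most $\varphi$. So the value remains aligned, and the swap multiplies $z$ by at least $\cos2\varphi$. Over the period, the factor is at least

$$
\rho^P(1-2\varphi^2)^{2K}\ge(1-p/K)(1-\pi^2/K)\ge1-11/K.\qquad∎
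$$

Set $\beta=\eta\zeta P/24$ in the heterogeneous instance, and $\beta=\gamma\eta\sigma\sqrt P/64$ in the noisy instance.

**Lemma 10** (input). Suppose that a resident starts a period with an aligned value, with coordinates $(z_0,s_0,w_0)$. Let $(z_t,s_t,w_t)$ be its coordinates after $t\le P$ gradient steps, before averaging. Then $z_t-|s_t|\ge z_0/4$ for all $t$, the value at $t=P$ is aligned, and

$$
\mathbb Ez_P\ge(1-2p/K)\,\mathbb Ez_0+4\beta .
$$

*Proof.* *Heterogeneous instance.* For some $\zeta'\ge\zeta/3$,

$$
z_t=\rho^tz_0+\eta\zeta'\sum_{j<t}\rho^j,\qquad|s_t|\le\rho^t|s_0|+\eta\zeta'\sum_{j<t}(\rho-h)^j .
$$

Hence $z_t-|s_t|\ge\rho^t(z_0-|s_0|)\ge z_0/4$. At $t=P$, the first sum is at least $P/2$ and the second is at most $1/h$. Since $2/(hP)\le\tan2\varphi$ by (12), the value is aligned. Also, $z_P\ge(1-p/K)z_0+\eta\zeta P/6$.

*Noisy instance.* As long as $z_t\ge0$, the updates are

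$$
s_{t+1}=(\rho-h)s_t,\qquad z_{t+1}=\rho z_t+\gamma h\ell_t,\qquad w_{t+1}=\rho w_t-h\ell_t\operatorname{sgn}w_t-\eta\xi_t ,
$$

where $\ell_t=(|w_t|-\gamma z_t)_+$. Thus $z_t\ge\rho^tz_0\ge0$ throughout, and the first two claims follow.

Define $I_0=0$, $I_{t+1}=\rho I_t+h\ell_t$, and $\tilde w_0=w_0$, $\tilde w_{t+1}=\rho\tilde w_t-\eta\xi_t$. Then $z_t=\rho^tz_0+\gamma I_t$ and $|w_t-\tilde w_t|\le I_t$. Consequently,

$$
\ell_t\ge|\tilde w_t|-2I_t-\gamma z_0 .
$$

For $P/2\le t\le P$, the variable $\tilde w_t$ is, conditionally on $w_0$, Gaussian with variance at least $\eta^2\sigma^2P/8$. So $\mathbb E|\tilde w_t|\ge\eta\sigma\sqrt P/4$. With $A=\eta\sigma\sqrt P/4-\gamma\,\mathbb Ez_0$, we obtain

$$
\mathbb EI_{t+1}\ge(\rho-2h)\,\mathbb EI_t+hA\qquad(P/2\le t<P).
$$

If $A\ge0$, then $\eta\mu\le h$ and (12) give $\mathbb EI_P\ge\frac A3\big(1-e^{-2h\lfloor P/2\rfloor}\big)\ge A/4$. If $A<0$, the bound $\mathbb EI_P\ge A/4$ is trivial. Therefore

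$$
\mathbb Ez_P\ge(\rho^P-\gamma^2/4)\,\mathbb Ez_0+\gamma\eta\sigma\sqrt P/16 ,
$$

which gives the last claim. ∎

### E.4 Completing the proof of Theorem 2

All values start at $0$, and averaging within a camp preserves alignment. By Lemmas 9 and 10, all values are aligned at the start of every period.

Let $k_0=\lfloor K/(24p)\rfloor$ and $a_k=\beta\min\{k,k_0\}$. We claim that at the start of period $k$,

$$
\mathbb Ez\ge a_k\ \text{ in both camps},\qquad\mathbb Ez\ge(1-11/K)(a_k-\beta)\ \text{ in the corridor}.
$$

This holds for $k=0$. Suppose that it holds for $k$. By (i) and Lemma 9, a value ending the period in the corridor has

$$
\mathbb Ez\ge(1-11/K)\,a_k\ge(1-11/K)(a_{k+1}-\beta).
$$

Just before averaging, every lane value has $\mathbb Ez\ge(1-22/K)a_k-\beta$ by Lemma 9. Every resident has $\mathbb Ez\ge(1-2p/K)a_k+4\beta$ by Lemma 10. The fraction of lane nodes in a camp is at most $\min\{p,3/8\}$, so the camp average satisfies

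$$
\mathbb Ez\ge a_k-\frac{24p}K\,a_k+\frac58\cdot4\beta-\frac38\beta\ge a_k+\beta\ge a_{k+1}.
$$

This proves the claim.

Now let $t\ge k_0P$. By (12), this includes all $t\ge2/(\eta\mu)$. Every lane value is aligned with an axis whose angle lies in $[0,\pi/2]$, so it has $u_1+u_2\ge0$. Every resident has $u_1+u_2\ge z-|s|$, whose expectation is at least $a_{k_0}/4$ by Lemma 10. At least two thirds of the nodes are residents, so the mean iterate satisfies $\mathbb E(\bar u_1+\bar u_2)\ge a_{k_0}/6$. By (13) and Jensen's inequality,

$$
\mathbb Ef(\bar x_t)-f^\star\gtrsim L\,a_{k_0}^2\gtrsim L\Big(\frac{K\beta}p\Big)^2 .
$$

In the heterogeneous instance, the right side is of order $L\eta^2\zeta^2(PK/p)^2$. In the noisy instance, it is of order $L\eta^2\sigma^2PK/p$. Since $PK/p\gtrsim\chi$, Theorem 2 follows. ∎

## F Tuning the Stepsize: Proof of Corollary 3

The definitions give

$$
\frac{L\eta^2\chi^2\zeta^2}\epsilon=\min\Big\{(\eta bU)^2,\ (\eta U+\eta^2L\tau U)^2,\ \frac{L\zeta^2}{\mu^2\epsilon}\Big\},\tag{14}
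$$

$$
\frac{L\eta^2\chi\sigma^2}\epsilon=\min\Big\{\eta^2bV^2,\ \eta^2V^2+\eta^3L\tau V^2,\ \frac{\eta L\sigma^2}{\mu\epsilon}\Big\}.\tag{15}
$$

Write $S=L+\sigma^2/(n\epsilon)+S_\zeta+S_\sigma$.

*Upper bound.* Let $M=C\log_2(2\tau)$ with $C\ge8$, and take $\eta=1/(MS)$. Then (14) is at most $4/M^2$, (15) is at most $2/M$, and $\eta\sigma^2/n\le\epsilon/M$. Since $\chi^+\le\chi\log_2(2\tau)$, we get $\mathcal E(\chi^+)\lesssim\epsilon/C$. For $C$ large enough, Theorem 1 gives $\mathrm{Err}_T\le\epsilon$ at

$$
T=\Big\lceil\frac4{\eta\mu}\log\big(e+CLR^2/\epsilon\big)\Big\rceil=\tilde O(S/\mu).
$$

*Lower bound.* Suppose that $\eta$ and $T$ give $\mathrm{Err}_T\le\epsilon$ on all instances. The instance $f_i=\frac L2x^2$, $x_0=R$ forces $\eta<2/L$. The instance $f_i=\frac\mu2x^2$, $x_0=R$ has $\mathrm{Err}_T\ge\frac\mu2R^2(1-\eta\mu)^{4T}$. For small enough $c$, it forces $T\ge2/(\eta\mu)$.

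Theorem 2 now gives $\mathcal E(\chi)\lesssim\epsilon$. Hence $1/\eta\gtrsim\sigma^2/(n\epsilon)$, and both (14) and (15) are bounded by absolute constants. The bound on (15) gives $1/\eta\gtrsim S_\sigma$. If $\zeta=0$, then $S_\zeta=0$. Otherwise the last entry of (14) is at least $1/c$, so for small $c$ one of the first two entries is bounded, and $1/\eta\gtrsim S_\zeta$. Altogether $1/\eta\gtrsim S$, and therefore $T\ge2/(\eta\mu)\gtrsim S/\mu$. ∎
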